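# Competitive Ratio for Congestion Problems with Improving Moves

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online allocation of unweighted tasks to congestible resources when a task that has been placed may later move. Fischer, Paccagnan and Vinci showed that, for strictly convex costs and irrevocable decisions, a greedy algorithm with modified latencies is an optimal deterministic algorithm, and that taxes make selfish agents execute it. Selfish agents, however, need not stay where they are. We let any task switch action between arrivals if this lowers its price by a factor of at least $\alpha\ge1$. We ask which modified latencies, fixed in advance from each resource's own cost function, keep the allocation competitive *at all times*.

We give three answers. First, for $\alpha=1$ and convex costs, it is optimal to ignore congestion: no modified latency beats a constant one. For polynomial costs of degree $p\ge2$, no finite ratio is then possible. Second, for such polynomials and $\alpha>1$, the optimal ratio, allowing an additive constant per resource, is exactly $\alpha^p\big(\frac{p-1}{\alpha-1}\big)^{p-1}$ if $\alpha\le p$, and $p^p$ if $\alpha\ge p$. Both lower bounds use best responses only. Third, in load balancing with these costs and $\alpha=1$, strictly increasing modified latencies always have unbounded ratio, whereas marginal costs rounded to powers of two have bounded ratio.

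**2012 ACM Subject Classification** Theory of computation → Online algorithms; Theory of computation → Algorithmic game theory

**Keywords and phrases** Online Algorithms, Congestion Games, Best-Response Dynamics, Taxes, Load Balancing

## 1 Introduction

In an optimization problem with congestion effects, each task must be given one of several admissible sets of resources, and each resource incurs a cost that increases with the number of its tasks. Routing and load balancing are the standard examples. For the online version with strictly convex costs, Fischer, Paccagnan and Vinci [12] determined the optimal deterministic competitive ratio. It is attained by a greedy algorithm that prices each resource with a *modified latency*. They also observed that no central decision maker is needed: if the modification is charged as a tax, myopic agents make the greedy choices themselves.

This interpretation relies on agents choosing only once. Prices change as further agents arrive, and an agent who took the cheapest action will want to leave it when another becomes cheaper. We therefore ask: *does the online guarantee survive if tasks may make improving moves between arrivals, and which modified latencies are then optimal?*

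One might expect such moves to be harmless. When prices are marginal costs, every move strictly decreases the total cost, so the process is just the greedy algorithm interleaved with local search. We show that the moves can nevertheless destroy the guarantee, and that the damage is governed by the factor $\alpha$ that a task must save in order to move.

### Our contribution and techniques

As in [12], the modified latency of a resource is fixed in advance and depends only on its cost function. Optimality below refers to this class of mechanisms, and polynomials have non-negative coefficients and degree at most $p$, where $p\ge2$.

- **Unrestricted moves.** Let $\alpha=1$, let costs be convex, and suppose that at most $\bar m$ tasks can use any one resource. The optimal ratio is exactly $\sup_c \frac{c(\bar m)}{\bar m\,c(1)}$, and constant prices attain it (Theorems 1 and 8). For quadratic costs this is $\bar m$, whereas without moves the ratio is bounded independently of $\bar m$.

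- **Moves above a threshold.** For polynomial costs and $\alpha>1$, the optimal *asymptotic* ratio, which allows an additive constant per resource, is
$$
R_p(\alpha):=\begin{cases}\alpha^p\left(\dfrac{p-1}{\alpha-1}\right)^{p-1}&\text{if }1<\alpha\le p,\\[2mm] p^p&\text{if }\alpha\ge p.\end{cases}\tag{1}
$$
Marginal costs attain it for all $\alpha$ simultaneously (Theorems 2 and 9). Without the additive constant, we determine the optimal ratio up to a factor that tends to $1$ as $\alpha\to1$. For strictly convex superlinear costs whose optimal irrevocable ratio $\lambda^*$ is finite, every $\alpha>1$ admits a finite ratio, and $\alpha\ge e\lambda^*$ admits exactly $\lambda^*$ (Theorem 10).

- **Load balancing.** Let $\alpha=1$ and let costs be polynomial. Strictly increasing prices have unbounded ratio, already on identical machines (Theorem 11). Rounding marginal costs to powers of two restores a bounded ratio (Theorem 12). Thus load balancing, which is as hard as the general problem in [12], is strictly easier here.

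The costly allocations that moves create in our constructions are transient. Section 6 shows that, for polynomial costs and in the asymptotic sense, moves improve the guarantee at equilibrium for exactly those thresholds $\alpha>1$ at which they worsen it along the way, namely $\alpha<p$.

**Techniques.** The upper bounds compare Rosenthal's potential [17] with its value at the *peak* congestions. The main work is in the lower bounds. We want tasks that congest a resource while others decide, and then leave. But tasks never depart, the optimum must serve them too, and they must always choose a cheapest action. We meet these requirements by running many copies of an instance in a nested order, so that one task visits many copies at the same entry price. This reduces the lower bounds to two linear inequalities. Averaging over all scales of congestion then satisfies these inequalities for an arbitrary modified latency of finite ratio, monotone or not.

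### 1.1 Related work

**Online congestion problems.** The closest work is [12]. Greedy algorithms for polynomial costs were analyzed in [3, 5, 10, 13], and recently for weighted tasks and heterogeneous exponents by Li, Li and Nagarajan [15]. These online guarantees concern irrevocable decisions. The first expression in (1) also arises as a limit of equation (8) in [12], where its argument is a free scaling parameter in an upper bound. Here it is an exact value, with that parameter replaced by the moving threshold.

**Best-response dynamics.** Moves above a multiplicative threshold were studied by Chien and Sinclair [8]. Awerbuch et al. [2] showed that, under liveness and bounded-jump assumptions, such dynamics quickly approach the price of anarchy, while exact best responses need not. Fanelli, Moscardelli and Skopalik [11] quantified the harm done by players who move very often. The idea of letting such players make good actions look expensive comes from this line of work. There the players are fixed and the initial state may already be bad. Our processes start empty, and we optimize over the prices.

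**Arrivals combined with moves.** Such dynamics have been studied in cost-sharing games, where congestion is beneficial [6, 7]. The lower bound of Chawla et al. [7] uses auxiliary agents who depart. Departures are also known to make load balancing much harder [4]. Our model has no departures.

**Taxes and equilibria.** Optimal local taxes for equilibria are computed in [16]. Trade-offs between one-round and equilibrium guarantees appear in [14] for covering games, and approximate equilibria are analyzed in [9]. The sliding windows in Lemma 4 adapt the cyclic instances used for the price of anarchy, e.g., in [1].

### Organization of the manuscript

Section 2 defines the model. Sections 3 and 4 prove the lower and upper bounds. Section 5 treats load balancing, and Section 6 treats equilibria. Some elementary inequalities are proved in the appendix.

## 2 Problem formulation

We write $\mathbb N_0=\mathbb N\cup\{0\}$ and $[n]=\{1,\dots,n\}$. An instance $I$ has a finite set $\mathcal R$ of resources and tasks $t\in[T]$, each with a set of actions $\mathcal A_t\subseteq2^{\mathcal R}\setminus\{\emptyset\}$. Resource $r$ has a non-decreasing cost function $c_r:\mathbb N_0\to\mathbb R_{\ge0}$ with $c_r(0)=0<c_r(1)$. An allocation $a$ assigns an action $a_t$ to each task. The congestion $|a|_r$ is the number of tasks using $r$, and the total cost is
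$$C(a)=\sum_{r\in\mathcal R}c_r(|a|_r).$$
Its minimum is $\mathrm{OPT}(I)$. In a *load balancing* instance all actions are singletons. An instance is *$\bar m$-bounded* if every resource occurs in the actions of at most $\bar m$ tasks.

The latency of a cost function $c$ is $\ell(n)=c(n)/n$, and its marginal cost is $\Delta c(n)=c(n)-c(n-1)$. Both are non-decreasing when $c$ is convex. For an integer $p\ge2$, let $\mathcal P_p$ be the class of cost functions that are polynomials of degree at most $p$ with non-negative coefficients.

A *latency transformation* maps each cost function $c$ to a modified latency $\hat\ell:\mathbb N\to\mathbb R_{\ge0}$ with $\hat\ell(1)>0$. (If $\hat\ell(1)=0$, a lone task is indifferent between one resource and arbitrarily many.) We put $\hat L(n)=\sum_{j=1}^n\hat\ell(j)$. Given the actions $a_{-t}$ of the other tasks present, the *price* of an action $a'$ for task $t$ is
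$$P_t(a')=\sum_{r\in a'}\hat\ell_r(|a_{-t}|_r+1).$$

For $\alpha\ge1$, an *$\alpha$-run* starts with no tasks. It is a finite sequence of steps of the following two kinds, in which every task arrives once.

- *Arrival:* the next task takes an action of minimum price.
- *Move:* a task $t$ already present replaces $a_t$ by some $a'\in\mathcal A_t$ with $P_t(a')<P_t(a_t)$ and $\alpha P_t(a')\le P_t(a_t)$.

In a *best-response* run, every move goes to an action of minimum price. Note that an $\alpha$-run is a $\beta$-run whenever $1\le\beta\le\alpha$.

For $\lambda,K\ge0$, a transformation is *$(\lambda,K)$-competitive* on a family of runs if each of them ends in an allocation $a$ with
$$C(a)\le\lambda\,\mathrm{OPT}(I)+K\sum_{r\in\mathcal R}c_r(1).$$
A prefix of a run is a run on the tasks that have arrived, so a guarantee on all $\alpha$-runs holds at all times. The *competitive ratio* is the infimum of the valid $\lambda$ with $K=0$. The *asymptotic ratio* is the infimum of those $\lambda$ that are valid for some finite $K$.

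For a class $\mathcal C$ of cost functions, $\mathsf{CR}_\alpha(\mathcal C)$ and $\mathsf{ACR}_\alpha(\mathcal C)$ denote the infima of these two ratios over all transformations, on all $\alpha$-runs with costs in $\mathcal C$. Clearly $\mathsf{ACR}_\alpha\le\mathsf{CR}_\alpha$.

## 3 Lower Bounds for All Modified Latencies

In this section all resources have the same cost function $c$, and hence the same modified latency $\hat\ell$. We do not assume that $\hat\ell$ is monotone.

▶ **Theorem 1.** *Let $c$ be any cost function. If $\hat\ell$ is $(\lambda,K)$-competitive on the best-response $1$-runs of $\bar m$-bounded instances, then $\lambda+2K\ge\ell(\bar m)/\ell(1)$.*

▶ **Theorem 2.** *Let $c(x)=x^p$ and $\alpha>1$. If $\hat\ell$ is $(\lambda,K)$-competitive on best-response $\alpha$-runs, then $\lambda\ge R_p(\alpha)$.*

Both theorems follow from one construction, which we develop first.

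### 3.1 Simulating temporary tasks

A *scene* consists of a finite resource set $\mathcal S$, non-empty sets $V_1,\dots,V_v\subseteq\mathcal S$ with $v\ge0$, and a sequence of tasks on $\mathcal S$ called *residents*. Imagine placing one *visitor* on each $V_i$ and then letting the residents arrive. We require that each resident has a unique cheapest action. Let $a^{\mathrm{GR}}$ be the resulting allocation of the residents alone.

With $n_{i,r}=|\{j\le i:r\in V_j\}|$, define
$$P_i^{\mathrm{in}}=\sum_{r\in V_i}\hat\ell(n_{i,r}),\qquad P_i^{\mathrm{out}}=\sum_{r\in V_i}\hat\ell\big(n_{i,r}+|a^{\mathrm{GR}}|_r\big).$$
These are the prices of visitor $i$ on entering and on leaving, if the visitors enter in order before the residents and leave in reverse order after them.

▶ **Lemma 3.** *Let $\hat\ell$ be $(\lambda,K)$-competitive on best-response $\alpha$-runs. If a scene satisfies $P_i^{\mathrm{out}}>\alpha P_i^{\mathrm{in}}$ for all $i$, then every allocation $\tilde a$ of its residents satisfies*
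$$C(a^{\mathrm{GR}})\le\lambda C(\tilde a)+Kc(1)|\mathcal S|.\tag{2}$$
*If each resource can be used by at most $\bar m$ visitors and residents in total, competitiveness is needed only on $\bar m$-bounded instances.*

**Proof.** Replacing every resource by $q$ duplicates, always used together, multiplies all prices and both sides of (2) by $q$. Taking $q$ large, we may assume that there are positive integers $d_i$ with
$$P_i^{\mathrm{in}}<d_i\hat\ell(1)<P_i^{\mathrm{out}}/\alpha.\tag{3}$$

Fix $k\in\mathbb N$ and take $k^v$ disjoint copies of $\mathcal S$. We build an instance and a run by a recursive procedure $\mathrm{Play}(i,X)$. Its input $X$ is a set of $k^{v-i+1}$ copies, each carrying one task on each of $V_1,\dots,V_{i-1}$ and nothing else. The procedure will have two properties:

- it moves no task that arrived before the call, and changes no copy outside $X$;
- its net effect on each copy in $X$ is to add the residents, allocated as in $a^{\mathrm{GR}}$.

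If $i=v+1$, then $X$ is a single copy and we let its residents arrive. Both properties hold.

If $i\le v$, split $X$ into groups of $k$ copies. For each group, one task arrives, called a *traveler of level $i$*. Its actions are the $k$ copies of $V_i$ in its group and a private *parking* action made of $d_i$ new resources. By (3), it chooses a copy of $V_i$. Then repeat the following $k$ times.

1. Call $\mathrm{Play}(i+1,X')$, where $X'$ is the set of copies that these travelers currently occupy.
2. Let each of these travelers move to a cheapest action.

Consider a traveler in step 2. By induction, the copies it has visited, including the current one, have price $P_i^{\mathrm{out}}$ for it. The unvisited copies have price $P_i^{\mathrm{in}}$. By (3), it moves to an unvisited copy if one remains, and to its parking action otherwise. In both cases it saves a factor greater than $\alpha$. Hence every copy in $X$ belongs to exactly one set $X'$, all these travelers end up parked, and both properties hold.

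Apply $\mathrm{Play}(1,\cdot)$ to all copies. This gives a best-response $\alpha$-run of final cost at least $k^vC(a^{\mathrm{GR}})$. Each copy lies in exactly one group per level. So there are $k^{v-1}$ travelers per level, and the claim on $\bar m$-boundedness holds.

Let $d=\sum_id_i$. Parking all travelers and using $\tilde a$ in every copy costs $k^vC(\tilde a)+k^{v-1}d\,c(1)$. There are $k^v|\mathcal S|+k^{v-1}d$ resources. Apply competitiveness, divide by $k^v$, and let $k\to\infty$. ◀

### 3.2 From scenes to linear inequalities

A *profile* is a triple $(b,y,x)\in\mathbb N_0^3$. It describes a resource with $b$ visitors, $y$ residents in $a^{\mathrm{GR}}$, and $x$ residents in $\tilde a$. Given positive weights on finitely many profiles, $\langle F\rangle$ denotes the weighted sum of an expression $F(b,y,x)$.

▶ **Lemma 4.** *Let $\hat\ell$ be $(\lambda,K)$-competitive on best-response $\alpha$-runs. Suppose that the weights satisfy*

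*(A)* $\ \langle\hat L(b+y)-\hat L(b)\rangle<\langle x\,\hat\ell(b+y+1)\rangle$, *and*

*(B) either all profiles have $b=0$, or $\langle\hat L(b+y)-\hat L(y)\rangle>\alpha\langle\hat L(b)\rangle$ and $\hat\ell(h)>\alpha\hat\ell(1)$ for some $h\in\mathbb N$.*

*Then*
$$\langle c(y)\rangle\le\lambda\langle c(x)\rangle+Kc(1)\langle1\rangle.\tag{4}$$
*If all profiles have $b+y+x\le\bar m$, and $h\le\bar m$ when $h$ is needed, competitiveness is needed only on $\bar m$-bounded instances.*

**Proof.** The inequalities in (A) and (B) are strict, so it suffices to treat rational weights, and by scaling, integer weights. We thus have a multiset $\Sigma$ of profiles $\sigma=(b_\sigma,y_\sigma,x_\sigma)$. We may assume that some $y_\sigma$ is positive, since otherwise (4) is trivial. By (A), some $x_\sigma$ is positive.

Let $D=\max_\sigma(b_\sigma+y_\sigma+x_\sigma)$ and let $N$ be large. Take resources $(\sigma,i)\in\Sigma\times[N]$. For $2\le t\le N+D$, define
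$$
\begin{aligned}
V_t&=\{(\sigma,i):1\le t-i\le b_\sigma\},\\
G_t&=\{(\sigma,i):1\le t-i\le y_\sigma\},\\
O_t&=\{(\sigma,i):y_\sigma<t-i\le y_\sigma+x_\sigma\}.
\end{aligned}
$$
Call $t$ *interior* if $D<t\le N+1$. Fewer than $2D$ indices are not interior.

The visitors occupy the non-empty sets $V_t$, in increasing order of $t$. For each non-empty $G_t$, again in increasing order, there is a resident. Its actions are $G_t$ and $O_t$ if $t$ is interior, and only $G_t$ otherwise.

*Residents.* Suppose that all residents before an interior $t$ chose their $G$-actions. A resource $(\sigma,i)\in G_t$ then has price $\hat\ell(b_\sigma+t-i)$, and one in $O_t$ has price $\hat\ell(b_\sigma+y_\sigma+1)$. The prices of $G_t$ and $O_t$ are therefore the two sides of (A). By induction every resident chooses $G_t$, and $(\sigma,i)$ receives exactly $y_\sigma$ residents.

*Visitors.* Visitor $t$ is the $(t-i)$-th visitor of $(\sigma,i)\in V_t$. For interior $t$ this gives
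$$P_t^{\mathrm{in}}=\langle\hat L(b)\rangle,\qquad P_t^{\mathrm{out}}=\langle\hat L(b+y)-\hat L(y)\rangle,$$
so $P_t^{\mathrm{out}}>\alpha P_t^{\mathrm{in}}$ by (B).

Any other visitor has $P_t^{\mathrm{in}}\le\langle\hat L(b)\rangle$. If such visitors exist, add $Q$ new resources to the set of each of them. Also add $h-1$ residents whose only action consists of all these new resources. This increases $P_t^{\mathrm{out}}-\alpha P_t^{\mathrm{in}}$ by $Q(\hat\ell(h)-\alpha\hat\ell(1))$, which makes it positive for some $Q$ independent of $N$.

*Costs.* Let $\tilde a$ assign $O_t$ to the interior residents, and their only action to the others. Every $(\sigma,i)$ with $D\le i\le N+1-D$ then has congestion $x_\sigma$. The remaining resources are bounded in number and in congestion, independently of $N$. Thus
$$C(a^{\mathrm{GR}})\ge N\langle c(y)\rangle,\qquad C(\tilde a)\le N\langle c(x)\rangle+O(1),\qquad|\mathcal S|=N\langle1\rangle+O(1).$$
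Apply Lemma 3 and let $N\to\infty$. Finally, $(\sigma,i)$ can be used by at most $b_\sigma+y_\sigma+x_\sigma$ visitors and residents, and each added resource by $h$. ◀

**Proof of Theorem 1.** Let $h$ be the smallest maximizer of $\hat\ell$ on $[\bar m]$, and let $0<\varepsilon<1/2$. Give the profiles
$$(h-1,0,1),\qquad(h-1,1,0),\qquad(0,\bar m,0)$$
the weights $1$, $\varepsilon$ and $(1-2\varepsilon)/\bar m$, respectively.

The left side of (A) is at most $(1-\varepsilon)\hat\ell(h)$, and its right side is $\hat\ell(h)>0$. If $h=1$, all profiles have $b=0$. Otherwise $\hat\ell(h)>\hat\ell(1)$, and
$$\langle\hat L(b+y)-\hat L(y)-\hat L(b)\rangle=\varepsilon\big(\hat\ell(h)-\hat\ell(1)\big)>0.$$
So (B) holds with $\alpha=1$. Since $\langle1\rangle\le2$, inequality (4) gives $(1-2\varepsilon)\ell(\bar m)\le(\lambda+2K)c(1)$. Let $\varepsilon\to0$. ◀

### 3.3 Polynomial costs

We need a growth estimate, which will be used again in Section 4.

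▶ **Lemma 5.** *Suppose that $x\hat\ell(y+1)-\hat L(y)\le Bc(x)$ for all $x\in\mathbb N$ and $y\in\mathbb N_0$. Then $\hat\ell(n)\le eB\,\ell(n)$ and $\hat L(2n)\le e^2Bc(n)$ for all $n\in\mathbb N$.*

**Proof.** Put $f(y)=\hat L(y)+Bc(n)$. The hypothesis with $x=n$ reads $f(y+1)-f(y)=\hat\ell(y+1)\le f(y)/n$. Hence $f(y)\le e^{y/n}Bc(n)$. Take $y=n-1$ and $y=2n$. ◀

**Proof of Theorem 2.** We first show that $\hat L$ grows like $c$. We then average over scales so that $\hat L$ behaves like a multiple of $c$, and finally we choose the profiles.

*Part 1: growth of $\hat L$.* Apply Lemma 4 to $(0,n,0)$ with weight $1$ and $(0,0,1)$ with weight $2\hat L(n)/\hat\ell(1)$. This gives
$$n^p\le K+2(\lambda+K)\hat L(n)/\hat\ell(1).$$
So $\hat L(n)=\Omega(n^p)$. In particular $\hat\ell$ is unbounded, and an $h$ as in (B) exists.

Next fix $n_0$ with $n_0^p\ge K+1$, and suppose that $\delta:=x\hat\ell(y+1)-\hat L(y)>0$. Apply Lemma 4 to $(0,y,x)$ with weight $1$ and $(0,n_0,0)$ with weight $w=\delta/(2\hat L(n_0))$. We obtain $wn_0^p\le\lambda x^p+K(1+w)$, so $w\le(\lambda+K)x^p$. Thus Lemma 5 applies with $B=2\hat L(n_0)(\lambda+K)$, and
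$$\hat L(n)=\Theta(n^p),\qquad\hat\ell(n)=O(n^{p-1}).\tag{5}$$

*Part 2: averaging over scales.* Extend $\hat L$ to $[0,\infty)$ by linear interpolation, so that $\hat L'(u)=\hat\ell(\lfloor u\rfloor+1)$ almost everywhere. For large $U$, let
$$J=\int_1^U\hat L(u)\,u^{-p-1}\,du.$$
By (5), $J\to\infty$ as $U\to\infty$. Below, $O(1)$ denotes terms bounded independently of $U$.

Fix $\theta\in[0,1]$ and a step function $n(u)\ge0$ with $|n(u)-\theta u|\le1$. We claim that
$$\int_1^U\hat L(n(u))\,u^{-p-1}\,du=\theta^pJ+O(1).\tag{6}$$
By (5), replacing $n(u)$ with $\theta u$ changes the integrand by $O(u^{-2})$. This settles $\theta=0$. For $\theta>0$, a change of variables turns the new integral into $\theta^p\int_\theta^{\theta U}\hat L(u)u^{-p-1}du$, which differs from $\theta^pJ$ by $O(1)$, again by (5).

Let $\xi>0$, and let $s$ be a random variable with finitely many values in $[0,1]$. Associate with $(u,s)$ the profile
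$$y=\lfloor su\rfloor,\qquad b=\lfloor u\rfloor-y,\qquad x=\lceil\xi u\rceil,$$
and define the weights by $\langle F\rangle=\mathbb E\int_1^UF(b,y,x)\,u^{-p-1}du$. Only finitely many profiles occur. Write $\mu=\mathbb E[s^p]$ and $\nu=\mathbb E[(1-s)^p]$. By (6),
$$\langle\hat L(b+y)\rangle=J+O(1),\qquad\langle\hat L(y)\rangle=\mu J+O(1),\qquad\langle\hat L(b)\rangle=\nu J+O(1).$$
Integration by parts gives
$$\langle x\,\hat\ell(b+y+1)\rangle\ge\xi\int_1^U\hat L'(u)\,u^{-p}du=p\xi J+O(1).\tag{7}$$
Consequently (A) and (B) hold for all large $U$, provided that
$$1-\nu<p\xi,\qquad\text{and either } s\equiv1\ \text{ or }\ 1-\mu>\alpha\nu.\tag{8}$$
Moreover, $\langle y^p\rangle=\mu\ln U+O(1)$, $\langle x^p\rangle=\xi^p\ln U+O(1)$ and $\langle1\rangle\le1$. Letting $U\to\infty$ in (4), we conclude that (8) implies $\lambda\ge\mu/\xi^p$.

*Part 3: choice of $s$ and $\xi$.* Taking $s\equiv1$ and $\xi\downarrow1/p$ gives $\lambda\ge p^p$. This proves the theorem for $\alpha\ge p$.

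Now let $\alpha<\beta<p$. We claim that some $s$ has
$$\mu=\frac{\beta-1}{p-1},\qquad\nu=\frac{1-\mu}{\beta}.$$
Fix this $\mu\in(0,1)$. A Bernoulli variable with mean $\mu$ has $p$-th moment $\mu$, and $\mathbb E[(1-s)^p]=1-\mu\ge(1-\mu)/\beta$. The constant $s_0=\mu^{1/p}\ge\mu$ also has $p$-th moment $\mu$. Since
$$\beta=1+(p-1)\mu\le e^{(p-1)s_0}\le(1-s_0)^{-(p-1)},$$
it satisfies $(1-s_0)^p\le(1-s_0)/\beta\le(1-\mu)/\beta$. A mixture of these two laws proves the claim.

For this $s$ we have $1-\mu=\beta\nu>\alpha\nu$ and $1-\nu=\frac{p(\beta-1)}{\beta(p-1)}$. So (8) holds for every $\xi>\frac{\beta-1}{\beta(p-1)}$, and
$$\lambda\ge\frac{\beta-1}{p-1}\left(\frac{\beta(p-1)}{\beta-1}\right)^p=R_p(\beta).$$
Let $\beta\downarrow\alpha$. ◀

## 4 Upper Bounds via Peak Congestions

The bounds in this section hold for all runs, whether or not the moves are best responses. For a given run, let $y_r$ be the final congestion of $r$, and let $z_r\ge y_r$ be its largest congestion during the run. Let $x_r$ be its congestion in a fixed optimal allocation.

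▶ **Lemma 6.** *If all $\hat\ell_r$ are non-decreasing, every $\alpha$-run satisfies*
$$\sum_r\hat L_r(y_r)+(\alpha-1)\sum_r\hat L_r(z_r)\le\alpha\sum_rx_r\,\hat\ell_r(z_r+1).\tag{9}$$

**Proof.** Let $A$ be the sum of the prices of the actions chosen at arrivals, and $M$ the corresponding sum for moves. Each price is taken at the time of the choice.

An arrival increases the potential $\sum_r\hat L_r(|a|_r)$ by its price. A move changes the potential by the new price minus the old one, and so decreases it by at least $\alpha-1$ times the new price. Hence
$$\sum_r\hat L_r(y_r)\le A-(\alpha-1)M.$$
For each $r$ and $j\in[z_r]$, consider the step at which the congestion of $r$ first reaches $j$. The price of the action chosen at that step contains the term $\hat\ell_r(j)$. Hence
$$\sum_r\hat L_r(z_r)\le A+M.$$
These two inequalities bound the left side of (9) by $\alpha A$. An arriving task could have chosen its optimal action, in which each resource $r$ has price at most $\hat\ell_r(z_r+1)$. Therefore $A\le\sum_rx_r\hat\ell_r(z_r+1)$. ◀

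The following inequalities are proved in Section A. In (iii), the term $z\Delta c(z)$ is read as $0$ when $z=0$.

▶ **Lemma 7.** *The following hold for all $c\in\mathcal P_p$ and $x,z\in\mathbb N_0$, with $K$ independent of $c$, $x$ and $z$.*

*(i) For $g,h>0$,*
$$g\,x\Delta c(z+1)-h\,c(z)\le g\big((p-1)(g+h)/h\big)^{p-1}c(x).$$

*(ii) For $1<\beta\le p$ and $\lambda>R_p(\beta)$, there is $K$ such that*
$$\beta x\Delta c(z+1)-(\beta-1)c(z)\le\lambda c(x)+Kc(1).$$

*(iii) For $\beta\ge1$ and $\lambda>\beta^p$, there is $K$ such that*
$$\beta x\Delta c(z+1)-\big(z\Delta c(z)-c(z)\big)\le\lambda c(x)+Kc(1).$$

We can now match both lower bounds.

▶ **Theorem 8.** *Let $\mathcal C$ be a class of convex cost functions. On the $1$-runs of $\bar m$-bounded instances, the optimal competitive ratio is $\rho=\sup_{c\in\mathcal C}\ell(\bar m)/\ell(1)$, and it is attained by $\hat\ell\equiv c(1)$. If some $c\in\mathcal C$ has unbounded latency, then $\mathsf{ACR}_1(\mathcal C)=\mathsf{CR}_1(\mathcal C)=\infty$.*

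**Proof.** Both lower bounds follow from Theorem 1. Under constant prices, each task chooses an action minimizing $\sum_{r\in a_t}c_r(1)$ and never moves. Latencies are non-decreasing, so
$$C(a)\le\rho\sum_ry_rc_r(1)\le\rho\sum_rx_rc_r(1)\le\rho\,\mathrm{OPT}(I).\qquad◀$$

▶ **Theorem 9.** *Let $\alpha>1$ and $\beta=\min\{\alpha,p\}$. Then*
$$\mathsf{ACR}_\alpha(\mathcal P_p)=R_p(\alpha),\qquad R_p(\alpha)\le\mathsf{CR}_\alpha(\mathcal P_p)\le(2-1/\beta)^{p-1}R_p(\alpha).$$
*Both upper bounds hold for $\hat\ell=\Delta c$.*

**Proof.** The lower bounds are Theorem 2. For $\hat\ell=\Delta c$ we have $\hat L=c$. Every $\alpha$-run is a $\beta$-run, so Lemma 6 gives
$$C(a)\le\sum_r\big[\beta x_r\Delta c_r(z_r+1)-(\beta-1)c_r(z_r)\big].\tag{10}$$
Now apply Lemma 7(ii) for the asymptotic ratio, and Lemma 7(i) with $g=\beta$ and $h=\beta-1$ for the competitive ratio. ◀

For more general costs we use the following result of [12, Theorem 1, Lemma 6 and Theorem 7]. Let $\mathcal C$ be a class of strictly convex cost functions, each with unbounded latency. Let $\lambda^*$ be the optimal competitive ratio of deterministic online algorithms with irrevocable decisions. If $\lambda^*<\infty$, there is a transformation $LT^*$ with non-decreasing modified latencies such that
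$$c(y)-\hat L(y)+x\,\hat\ell(y+1)\le\lambda^*c(x)\qquad\forall c\in\mathcal C,\ x,y\in\mathbb N_0.\tag{11}$$

▶ **Theorem 10.** *For such a class $\mathcal C$ with $\lambda^*<\infty$, we have $\mathsf{CR}_\alpha(\mathcal C)<\infty$ for every $\alpha>1$. If $\alpha\ge e\lambda^*$, then $\mathsf{CR}_\alpha(\mathcal C)=\lambda^*$, and $LT^*$ attains this value.*

**Proof.** Runs without moves include the executions of a deterministic online algorithm, so $\mathsf{CR}_\alpha(\mathcal C)\ge\lambda^*$.

By (11), Lemma 5 applies to $LT^*$ with $B=\lambda^*$. If $\alpha\ge e\lambda^*$, it gives $\hat\ell(n)\le\alpha\ell(n)\le\alpha\Delta c(n)$, so $c-\hat L/\alpha$ is non-decreasing. Using (9), then $y_r\le z_r$, and then (11), we get
$$
\begin{aligned}
C(a)&\le\sum_r\Big[c_r(y_r)-\tfrac1\alpha\hat L_r(y_r)-\big(1-\tfrac1\alpha\big)\hat L_r(z_r)+x_r\hat\ell_r(z_r+1)\Big]\\
&\le\sum_r\big[c_r(z_r)-\hat L_r(z_r)+x_r\hat\ell_r(z_r+1)\big]\le\lambda^*\,\mathrm{OPT}(I).
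\end{aligned}
$$

Now let $\alpha>1$ be arbitrary. Inequality (11) with $x=0$ and Lemma 5 give $c(2n)\le Dc(n)$, where $D=e^2\lambda^*$. By convexity, $z\Delta c(z+1)\le c(2z)\le Dc(z)$.

Use marginal costs as prices, so that Lemma 6 gives (10) with $\beta=\alpha$. Put $\gamma=\alpha D/(\alpha-1)$. A summand of (10) is non-positive if $x_r=0$ or $z_r\ge\gamma x_r$. Otherwise it is at most
$$\alpha c_r(z_r+x_r)\le\alpha D^{\lceil\log_2(\gamma+1)\rceil}c_r(x_r).\qquad◀$$

## 5 Improving moves in load balancing

The instances of Section 3 use actions with many resources. We now consider singleton actions and $\alpha=1$. Here the answer depends on how finely prices distinguish congestions.

### 5.1 Strictly increasing prices

On identical resources, all strictly increasing modified latencies produce the same best-response runs. An arriving task joins a least congested admissible resource. A task may later move to such a resource if its congestion is smaller than that of the task's current resource by at least two. Every such move strictly decreases the total cost for every strictly convex $c$.

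▶ **Theorem 11.** *Let all resources have cost $c$ and a strictly increasing modified latency. For every $k\ge2$, there is a load balancing instance with $3k^k$ tasks and at most $2k^k$ resources such that:*

- *some allocation uses $k^k$ resources, each with congestion $3$;*
- *some best-response $1$-run ends with at least $k^{k-1}$ resources of congestion $k$.*

*Hence the competitive ratio is at least $\ell(k)/c(3)$, and both ratios are infinite if $\ell$ is unbounded.*

**Proof.** Take $k^k$ *main* resources and $k^{k-1}$ *spare* resources. We define $\mathrm{Play}(i,X)$ for $i\in[k+1]$ and a set $X$ of $k^{k-i+1}$ main resources, each of congestion $i-1$. The procedure moves no earlier task, changes only $X$ and the spare resources, and leaves each resource of $X$ with congestion at least $i$.

If $i=k+1$, then $X=\{r\}$. First a task arrives that can use only $r$. Then a task arrives that can use either $r$ or a specified spare resource of congestion below $k$. It chooses the spare resource.

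If $i\le k$, split $X$ into groups of $k$ resources. For each group, a traveler arrives whose admissible resources are that group. Repeat the following $k$ times: call $\mathrm{Play}(i+1,X')$ on the set $X'$ of resources these travelers occupy, and then, except in the last repetition, let each traveler move to a cheapest resource.

When a traveler is about to move, its own resource has congestion at least $i+1$. The resources it visited earlier have congestion at least $i$, and the unvisited ones have congestion $i-1$. It therefore makes a valid move to an unvisited resource. The stated properties follow by induction.

Call $\mathrm{Play}(1,\cdot)$ on all main resources. The case $i=k+1$ is reached once for each of them. So a spare resource of congestion below $k$ is available whenever one is needed, and all spare resources end with congestion $k$.

Each traveler has $k$ admissible resources, and each main resource is admissible for one traveler at each of the $k$ levels. This regular bipartite graph has a perfect matching. Assign the travelers according to it, and assign to each main resource $r$ the two tasks created in $\mathrm{Play}(k+1,\{r\})$. Every main resource then has congestion $3$, and the spare resources are empty. ◀

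### 5.2 Rounded prices

With singleton actions, the designer can enforce a moving threshold through the prices alone.

▶ **Theorem 12.** *On the $1$-runs of load balancing instances with costs in $\mathcal P_p$, the transformation $\hat\ell(n)=2^{\lceil\log_2\Delta c(n)\rceil}$ has competitive ratio at most $4\big(5(p-1)\big)^{p-1}$.*

**Proof.** Every price is an integer power of two, so every $1$-run is a $2$-run. Also $\hat\ell$ is non-decreasing, $\hat L\ge c$ and $\hat\ell\le2\Delta c$. Lemma 6 with $\alpha=2$ gives
$$C(a)\le\sum_r\big[4x_r\Delta c_r(z_r+1)-c_r(z_r)\big].$$
Apply Lemma 7(i) with $g=4$ and $h=1$. ◀

By Theorem 8, no such remedy exists for general actions.

## 6 Beyond Transient Allocations - What Moves Gain at Equilibrium

If moves are harmful, one may ask why a designer should allow them. The reason is that they can improve the allocation in which the agents eventually settle. Call a run *stable* if no move is available at its end, so that it ends in an $\alpha$-approximate equilibrium of the taxed game.

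▶ **Theorem 13.** *Let $\alpha>1$ and let costs be drawn from $\mathcal P_p$. On stable $\alpha$-runs, marginal costs have asymptotic ratio $\min\{\alpha,p\}^p$. No transformation whose asymptotic ratio on all $\alpha$-runs is finite does better on stable ones.*

**Proof.** The bound $p^p$ for $\alpha\ge p$ follows from Theorem 9. For the bound $\alpha^p$ we use the standard argument for approximate equilibria (cf. [9]). At the end of a stable run, each task pays at most $\alpha$ times the price of its optimal action. Summing over tasks gives
$$\sum_ry_r\Delta c_r(y_r)\le\alpha\sum_rx_r\Delta c_r(y_r+1).$$
Hence $C(a)\le\sum_r[\alpha x_r\Delta c_r(y_r+1)-y_r\Delta c_r(y_r)+c_r(y_r)]$, and Lemma 7(iii) applies.

For the lower bound, let $c(x)=x^p$. The finiteness assumption gives (5). Take the weights from Part 2 of the proof of Theorem 2, with $s\equiv1$ and $\xi>1/\min\{\alpha,p\}$. Then $b=0$, and (A) holds for large $U$. The scene built in Lemma 4 has no visitors, so its arrivals form a run.

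At the end of this run, an interior resident pays $\langle y\hat\ell(y)\rangle$, and its other action has price $\langle x\hat\ell(y+1)\rangle$. The remaining residents have no other action. Integration by parts gives
$$\langle y\hat\ell(y)\rangle\le\int_1^U\hat L'(u-1)\,u^{-p}du\le pJ+O(1).$$
By (7) and $\alpha\xi>1$, we have $\langle y\hat\ell(y)\rangle<\alpha\langle x\hat\ell(y+1)\rangle$ for large $U$. This strict inequality survives the rational approximation in Lemma 4, so all the runs used there are stable.

Thus (4) holds for every pair $(\lambda,K)$ that is valid on stable runs. Letting $U\to\infty$ gives $\lambda\ge\xi^{-p}$. Finally let $\xi\downarrow1/\min\{\alpha,p\}$. ◀

The function $R_p$ is strictly decreasing on $(1,p]$. So for $1<\alpha<p$ we have
$$\alpha^p<p^p<R_p(\alpha),$$
while for $\alpha\ge p$ both guarantees equal $p^p$. A threshold that improves on $p^p$ at equilibrium therefore always worsens the guarantee along the way. Table 1 gives examples.

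**Table 1** Optimal asymptotic ratios from Theorems 9 and 13, rounded to two decimal places.

| $\alpha$ | $p=2$, all times | $p=2$, stable | $p=3$, all times | $p=3$, stable |
|---|---|---|---|---|
| 1.1 | 12.1 | 1.21 | 532.4 | 1.33 |
| 1.25 | 6.25 | 1.56 | 125 | 1.95 |
| 1.5 | 4.5 | 2.25 | 54 | 3.38 |
| 2 | 4 | 4 | 32 | 8 |
| 3 | 4 | 4 | 27 | 27 |

Two questions remain open. We have not determined the exact ratio without an additive constant for $1<\alpha<e\lambda^*$. Also, our lower-bound instances are very large, and we do not know the exact growth of the ratio in the number of tasks when $\alpha=1$.

## A Missing Proof of Lemma 7 from Section 4

**Part (i).** Convexity gives $x\Delta c(z+1)\le c(z+x)-c(z)$, so the left side is at most $g\,c(z+x)-(g+h)c(z)$. For $\eta\in(0,1)$, convexity of each monomial gives the standard inequality (see, e.g., [15])
$$c(z+x)\le(1-\eta)^{1-p}c(z)+\eta^{1-p}c(x).$$
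Take $\eta=\frac{h}{(p-1)(g+h)}$. By Bernoulli's inequality, $(1-\eta)^{p-1}\ge g/(g+h)$. The terms in $c(z)$ therefore sum to at most zero, and what remains is $g\eta^{1-p}c(x)$.

**Parts (ii) and (iii).** Both inequalities are linear in $c$, so it suffices to treat $c(x)=x^q$ for $q\in[p]$ and take the largest of the resulting constants $K$. For $q=1$, both left sides are at most $\beta x$, and $\beta<\lambda$.

Let $q\ge2$ and $u=z+1$. Each left side is at most $\beta qxu^{q-1}-f(z)$, where $f$ is a polynomial of degree $q$. Its leading coefficient is $\gamma_0=\beta-1$ in (ii) and $\gamma_0=q-1$ in (iii). For $0<\gamma<\gamma_0$, the quantity
$$K=\sup_{z\in\mathbb N_0}\big(\gamma u^q-f(z)\big)$$
is finite. Maximizing over real $u\ge0$ gives
$$\beta qxu^{q-1}-\gamma u^q\le\beta^q\left(\frac{q-1}{\gamma}\right)^{q-1}x^q.$$
Since $\gamma$ may be taken arbitrarily close to $\gamma_0$, it remains to check that $\beta^q\big((q-1)/\gamma_0\big)^{q-1}<\lambda$.

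In (iii), this quantity is $\beta^q\le\beta^p<\lambda$. In (ii), its logarithm is
$$q\ln\beta+(q-1)\ln\frac{q-1}{\beta-1},$$
which extends to a continuous convex function of $q\in[1,p]$. At the two endpoints the quantity equals $\beta$ and $R_p(\beta)$, and $R_p(\beta)\ge\beta^p\ge\beta$ because $\beta\le p$. Hence it is at most $R_p(\beta)<\lambda$. ◀
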